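# Optimality of Proximal Variable Smoothing for Nonlinearly Composite Nonsmooth Functions – Lower Bounds under Surrogate Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kume and Yamada showed that proximal variable smoothing finds an $\epsilon$-stationary (approximate KKT) point of $h+g\circ\mathfrak S+\phi$ within $\mathcal O(\epsilon^{-3})$ basic operations. Here $g$ is Lipschitz and weakly convex, and the smoothed surrogate of index $\mu$ is assumed to have an $\mathcal O(1/\mu)$-Lipschitz gradient. We prove that this rate is optimal under their hypotheses. For small $\epsilon$ and in high dimension, every randomized algorithm that accesses $g$ through its values and its exact proximity operator needs $\Omega(\epsilon^{-3})$ operations, even if $\mathfrak S$ is a known quadratic mapping. Thus the acceleration to $\mathcal O(\epsilon^{-5/2})$, available for convex $g$ or a bounded Jacobian, is impossible in this class. We also consider finding a point near one with a small subgradient. In the same model, with a Jacobian bound at the initial point only, this task has complexity $\epsilon^{-5}$ up to logarithmic factors.

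**Index Terms.** Nonsmooth nonconvex optimization, variable smoothing, Moreau envelope, oracle complexity, lower bound.

## I. Introduction

Many robust or sparsity-aware estimators apply a nonconvex penalty to a nonlinear function of the unknown signal. Kume and Yamada [1] treat them through the following model.

**Problem I.1.** For Euclidean spaces $\mathcal X,\mathcal Z$, minimize $F+\phi$ over $\mathcal X$, where $F:=h+g\circ\mathfrak S$ and

1. $\phi$ is proper, lower semicontinuous and convex, and the initial point $0$ lies in $\operatorname{dom}\phi$;
2. $h:\mathcal X\to\mathbb R$ and $\mathfrak S:\mathcal X\to\mathcal Z$ are $C^1$, with $\nabla h$ and $\mathrm D\mathfrak S$ respectively $L_h$- and $L_{\mathfrak S}$-Lipschitz on $\operatorname{dom}\phi$;
3. $g:\mathcal Z\to\mathbb R$ is $L_g$-Lipschitz and $\eta$-weakly convex, i.e., $g+\frac\eta2\|\cdot\|^2$ is convex;
4. $(F+\phi)(0)-\inf(F+\phi)\le\Delta$ and $\|\mathrm D\mathfrak S(0)\|\le\kappa_0$.

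Their algorithm takes proximal gradient steps on the surrogate $F^{\langle\mu\rangle}:=h+{}^\mu g\circ\mathfrak S$, where ${}^\mu g$ is the Moreau envelope and $\mu$ decreases to zero. In place of a global bound on $\mathrm D\mathfrak S$, the analysis assumes [1, Assumption II.6] that

$$\nabla F^{\langle\mu\rangle}\ \text{is }(\varpi_1+\varpi_2/\mu)\text{-Lipschitz on }\operatorname{dom}\phi\ \text{ for every }\mu\in(0,(2\eta)^{-1}].\tag{1}$$

This condition also covers some models with an unbounded Jacobian [4]. Under (1), the algorithm reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ operations [1, Thm. III.8].

Neighboring results suggest two improvements (Table I). If $g$ is convex or $\mathrm D\mathfrak S$ is bounded, acceleration lowers the rate to $\mathcal O(\epsilon^{-5/2})$. If both hold, $\widetilde{\mathcal O}(\epsilon^{-3})$ operations give a *nearly stationary* point, that is, a point close to one where $F+\phi$ itself has a small subgradient [5].

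The main contribution of this paper is to show that neither improvement is possible under (1). Fix the constants in Problem I.1 and (1), let $\epsilon$ be small, and allow any dimension. For randomized algorithms with oracle access to $g$, we prove the following.

- An $\epsilon$-stationary point costs $\Theta(\varpi_2L_g\Delta\,\epsilon^{-3})$ basic operations (Theorem III.5). Hence the single-loop algorithm of [1] has the optimal order.
- A nearly stationary point costs between $\Omega(\epsilon^{-5}/\ln\epsilon^{-1})$ and $\mathcal O(\epsilon^{-5}\ln\epsilon^{-1})$ basic operations (Theorem III.6).

In the hard instances, $\mathfrak S$ is a vector version of the product $(x,y)\mapsto xy$, which [1, Remark II.4] uses to show that $F$ need not be weakly convex. Section IV gives two variants, one with linear $\mathfrak S$ and one with a known polyhedral $g$. In each variant, one constant grows as $\epsilon\to0$.

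**Table I. Dimension-free complexity with all other constants fixed.**

| Setting | Ref. | $\epsilon$-stationary | Nearly stationary |
|---|---|---|---|
| Convex $g$, bounded $\mathrm D\mathfrak S$ | [6], [5] | $\mathcal O(\epsilon^{-5/2})$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| Smooth nonconvex–concave minimax$^{a}$ | [7] | $\Theta(\epsilon^{-5/2})$ | $\Theta(\epsilon^{-3})$ |
| Problem I.1 under (1) | [1] | $\mathcal O(\epsilon^{-3})$ | – |
| Problem I.1 under (1) | this paper | $\Theta(\epsilon^{-3})$ | $\widetilde\Theta(\epsilon^{-5})$ |

$^{a}$ For deterministic algorithms and the analogous notions, game stationarity and Moreau-envelope stationarity.

**Related works on lower bounds.** For linear $\mathfrak S$, the rate $\mathcal O(\epsilon^{-3})$ appears in [2], [3], and lower bounds of order $\epsilon^{-2}$ times a condition number appear in [17]. The closest lower bounds are those for minimax problems [7]–[9]. Their exponent $3$ concerns Moreau-envelope stationarity, whereas their exponent for the KKT-type notion of [1] is $5/2$. The bounds of [12], [13] concern subgradient oracles without a proximity operator.

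Our construction borrows several devices:

- the two-sided link function of Carmon et al. [10], and the random rotations of [10], [11];
- the staircase maximum of Nemirovski and Yudin [14];
- coordinatewise monotone blocks of length about $\epsilon^{-2}$, as in [12], [13];
- inner chains of weighted differences [7], [15], split into odd and even parts with dead zones as in [11];
- a radial term that neutralizes distant queries [13], [16].

The new element is a way to satisfy (1) for all $\mu$ at once. Each hard piece of a maximum is paired with a smooth piece lying slightly below it. One extra coordinate then makes the Moreau envelope switch every hard piece off once $\mu$ exceeds a threshold.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb B(r)$ is the closed ball of radius $r$ about $0$, $\iota_C$ is the indicator function of $C$, and $t_+:=\max\{t,0\}$. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

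## II. Preliminary on Stationarity and Complexity

### A. Stationary Points and Basic Operations

We write $\partial$ for the limiting subdifferential. For Problem I.1, $\partial(F+\phi)(x)=\nabla h(x)+\mathrm D\mathfrak S(x)^*\partial g(\mathfrak S(x))+\partial\phi(x)$ [1, Sect. II-A].

**Definition II.1.**

(a) A point $x\in\operatorname{dom}\phi$ is *$\epsilon$-stationary* [1, Def. II.2] if some $\bar\zeta\in\mathcal Z$ satisfies
$$\|\bar\zeta-\mathfrak S(x)\|\le\epsilon,\qquad \operatorname{dist}\big(0,\nabla h(x)+\mathrm D\mathfrak S(x)^*\partial g(\bar\zeta)+\partial\phi(x)\big)\le\epsilon .$$

(b) A point $x$ is *$(\epsilon,r)$-nearly stationary* if $\operatorname{dist}(0,\partial(F+\phi)(\hat x))\le\epsilon$ for some $\hat x$ with $\|\hat x-x\|\le r$.

As in [1], [5], a *basic operation* is one evaluation of $h$, $\nabla h$, $\mathfrak S$, $\mathrm D\mathfrak S(\cdot)^*[\cdot]$, $\phi$, $\operatorname{prox}_{\gamma\phi}$, $g$ or $\operatorname{prox}_{\mu g}$. The algorithm may choose any argument, any $\gamma>0$ and any $\mu\in(0,\eta^{-1})$. Its queries and output are measurable functions of the earlier answers and a random seed.

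**Definition II.2.** Fix $L_g,\eta,\varpi_2,L_{\mathfrak S},\Delta>0$ and $L_h,\varpi_1,\kappa_0\ge0$. Let $\mathcal P$ be the class of all instances of Problem I.1, in all dimensions, that satisfy (1) with these constants. Let $\mathcal N_{\rm st}(\epsilon)$ be the least $Q$ such that some algorithm using at most $Q$ basic operations outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance in $\mathcal P$. Define $\mathcal N_{\rm near}(\epsilon,r)$ likewise for $(\epsilon,r)$-nearly stationary points.

### B. Moreau Envelope and Weak Convexity

For $\mu\in(0,\eta^{-1})$, the function $g+\|\cdot-\zeta\|^2/(2\mu)$ is strongly convex. Its minimum is ${}^\mu g(\zeta)$ and its minimizer is $\operatorname{prox}_{\mu g}(\zeta)$.

**Fact II.3** ([2], [18], [19]). We have $g-\mu L_g^2\le{}^\mu g\le g$ and
$$\nabla{}^\mu g(\zeta)=\mu^{-1}(\zeta-\operatorname{prox}_{\mu g}(\zeta))\in\partial g(\operatorname{prox}_{\mu g}(\zeta)),\qquad\|\nabla{}^\mu g(\zeta)\|\le L_g .$$
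The function ${}^\mu g$ is $\eta/(1-\eta\mu)$-weakly convex. If $g$ is convex, then ${}^\mu g$ is convex and has a $\mu^{-1}$-Lipschitz gradient.

**Remark II.4 (When acceleration applies).** Suppose $\|\mathrm D\mathfrak S\|\le\bar\kappa$ on a convex set $\mathcal D\subset\operatorname{dom}\phi$, and let $\mu\le(2\eta)^{-1}$. On $\mathcal D$,
$$\|\mathfrak S(y)-\mathfrak S(x)\|\le\bar\kappa\|y-x\|,\qquad\|\mathfrak S(y)-\mathfrak S(x)-\mathrm D\mathfrak S(x)[y-x]\|\le\tfrac{L_{\mathfrak S}}2\|y-x\|^2 .$$
Inserting these bounds into the subgradient inequalities of $g$ and ${}^\mu g$ shows that $F$ and $F^{\langle\mu\rangle}$ are $\rho$-weakly convex on $\mathcal D$ with
$$\rho=L_h+L_gL_{\mathfrak S}+2\eta\bar\kappa^2.\tag{2}$$
For convex $g$, the last term can be dropped.

Now let $f$ be $\rho$-weakly convex with an $L$-Lipschitz gradient on $\operatorname{dom}\phi$, where $L\ge\rho>0$, and let $f+\phi$ have initial gap $\mathcal O(\Delta)$. The method of [6] finds $x$ with $\operatorname{dist}(0,\nabla f(x)+\partial\phi(x))\le\epsilon$ in $\mathcal O(\sqrt{\rho L}\,\Delta\epsilon^{-2}+\sqrt{L/\rho}\,\ln(1+L/\rho))$ steps. For $f=F^{\langle\epsilon/L_g\rangle}$, this gives an $\epsilon$-stationary point. The cost is $\mathcal O(\epsilon^{-5/2})$ if $\rho$ is bounded, and $o(\epsilon^{-3})$ if $\rho=o(1/\epsilon)$.

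## III. Lower Bounds for Problem I.1

### A. Design of the Hard Instance

By Remark II.4, a hard instance must have negative curvature of order at least $1/\epsilon$. By (1), this curvature must disappear from $F^{\langle\mu\rangle}$ when $\mu\gg\epsilon$, although $F^{\langle\mu\rangle}$ stays within $\mathcal O(\mu)$ of $F$. The coarse surrogates must also reveal nothing about the remaining descent path.

*1) Fine and coarse pieces.* Let $n\ge4$ and $1\le B\le n$ be integers, and put $T:=nB$ and $H:=1+\ln B$. Define
$$\Psi(t):=\int_{-\infty}^t(1-|u-2|)_+\,du,\qquad \Phi(t):=\int_{-\infty}^t\min\{1,(5-|u|)_+\}\,du,$$
$$\Upsilon(t):=\int_0^t\min\{1,(|u|-1)_+,(2n+1-|u|)_+\}\,du,\qquad q(t):=\int_0^t\min\Big\{\sqrt n,\frac Hn(|u|-n)_+\Big\}du,$$
and the link function $\Lambda(t',t):=\Psi(t')\Phi(t)-\Psi(-t')\Phi(-t)$.

Let $\Xi=(\xi,\xi')\in\mathbb R^T\times\mathbb R^T$, with the convention $\xi'_0:=3$. For $b=1,\dots,B$, set
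$$\tilde a_b:=12n-\sum_{i=(b-1)n+1}^{bn}\Lambda(\xi'_{i-1},\xi_i)-\Upsilon(\xi_{bn}),$$
$$a_{-b}:=-24nb-q(\xi_{bn}),\qquad a_b:=a_{-b}+\tilde a_b,\qquad a_0:=-24nB .$$
We call $a_b$ a *fine* piece and $a_{-b}$ its *coarse* partner. Write $a=(a_j)_{j\in\mathcal J}$ with $\mathcal J:=\{-B,\dots,B\}$. An index $j$ is *nearly active* at $\Xi$ if $a_j(\Xi)>\max_l a_l(\Xi)-n$.

**Lemma III.1.**

(a) We have $n\le\tilde a_b\le23n$ and $\|\mathrm Da\|\le10\sqrt n$. Each $\nabla a_j$ is $12$-Lipschitz, and it is $(H/n)$-Lipschitz if $j\le0$. The partial derivative of $a_j$ in a variable whose value is $t$ lies in $[-9-|t|,0]$.

In (b) and (c), $p$ is a probability vector supported on indices nearly active at $\Xi$, and $(G,G'):=-\sum_jp_j\nabla a_j(\Xi)\ge0$.

(b) $\langle(G,G'),\Xi\rangle\le96nB$.

(c) If $\|\xi-\xi'\|_\infty\le1$ and $\|G\|<1/2$, then $\xi_{bn}>n$ for every $b$.

*Proof.* See Appendix A. ∎

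*2) Parameters.* Put $\ell:=L_g/8$, $\kappa:=\sqrt{\varpi_2}/4$, $R:=\Delta/(4\epsilon)$ and $K:=L_{\mathfrak S}R/2$. We use two choices of a scale $\delta$ and a delay $k$.

- **Case (I):** $\delta:=\epsilon$ and $k:=0$.
- **Case (II):** $\delta:=5000\,\epsilon^2\ln(1/\epsilon)/(\ell\eta\kappa^2)$ and $k:=\lfloor\kappa\ell/(50\epsilon)\rfloor$.

In both cases, let
$$n:=\Big\lfloor\Big(\frac{\kappa\ell}{2000\epsilon}\Big)^2\Big\rfloor,\quad B:=\Big\lfloor\frac{\Delta}{144\ell\delta}\Big\rfloor,\quad\alpha:=\frac{3\ell\delta}n,\quad\lambda:=\frac{\alpha}{50\epsilon},\quad\beta:=\frac{24\alpha}{\lambda^2}.$$
These definitions give
$$nB\alpha\le\frac{\Delta}{48},\qquad\beta=\frac{20000\,\epsilon^2n}{\ell\delta}\le\frac{\kappa^2\ell}{200\,\delta}.\tag{3}$$

For all sufficiently small $\epsilon\le1$, we have $n\ge4$, $1\le B\le n$, $k\ge2$ in Case (II), and
$$\frac{\beta H}{12n}\le\eta\kappa^2,\qquad2\beta\le\eta K^2,\qquad2\kappa\le K,\qquad3\kappa\ell\le\eta\varpi_2R .\tag{4}$$
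The first inequality reads $5000H\epsilon^2\le3\ell\delta\eta\kappa^2$ and follows from $H\le3\ln(1/\epsilon)$. The other conditions follow from $n\asymp\epsilon^{-2}$, $B\asymp\delta^{-1}$, $K\asymp R\asymp\epsilon^{-1}$ and $\epsilon^2/\delta\to0$. From now on, $\epsilon$ is this small.

*3) The outer function.* Take orthonormal vectors $u_{i,j}\in\mathbb R^d$ for $1\le i\le T$ and $0\le j\le k$. They are the only data hidden from the algorithm. Define
$$Wy:=\big((\langle u_{i,0},y\rangle)_i,(\langle u_{i,k},y\rangle)_i\big),\qquad\mathcal A(y):=\alpha\,a(Wy/\lambda).$$
Let $\theta_j:=3$ for $j>0$ and $\theta_j:=1$ for $j\le0$. For $(z,w,t)\in\mathbb R^d\times\mathbb R^{\mathcal J}\times\mathbb R$, set
$$g_0(z,w,t):=\max_{j\in\mathcal J}\{\mathcal A_j(z/K)+\ell(w_j+\theta_jt)\}.$$
In the Moreau envelope, $w$ smooths the maximum and $t$ switches off the fine pieces.

In Case (II), a convex penalty delays the passage from $\xi_i$ to $\xi'_i$. Let $\sigma_0=\sigma_k:=k^{-1/2}$, and let $\sigma_j:=1$ otherwise. Let $E$ be the matrix with rows
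$$E_{i,j}:=\sigma_ju_{i,j}-\sigma_{j-1}u_{i,j-1}\qquad(1\le i\le T,\ 1\le j\le k).$$
Let $E_{\rm o}$ and $E_{\rm e}$ consist of the rows with odd and even $j$, respectively. Each of these two matrices has orthogonal rows of norm at most $\sqrt2$. Set
$$\pi(z',z''):=\ell\operatorname{dist}\big((E_{\rm o}z',E_{\rm e}z''),\ \kappa\lambda k^{-3/2}[-1,1]^{Tk}\big).$$
In Case (I), set $\pi:=0$ and omit all terms containing $E$.

For $\zeta=(z,z',z'',w,t)\in\mathcal Z$ and $R_1:=2KR+L_g/\eta+1$, define
$$\hat g(\zeta):=g_0(z,w,t)+\pi(z',z''),\qquad g(\zeta):=\max\{\hat g(\zeta),\ \hat g(0)+L_g(\|\zeta\|-2R_1)\}.\tag{5}$$

*4) The remaining data.* Let $\mathcal X:=\mathbb R^d\times\mathbb R$, $\mathcal Ly:=(Ky,\kappa y,\kappa y,0,0)$ and $C:=\{(x,s):\|x\|\le s\le R\}$. Define
$$\mathfrak S(x,s):=\mathcal L(sx/R),\qquad h(x,s):=-2\epsilon s,\qquad\phi:=\iota_C.\tag{6}$$
The Jacobian vanishes at the initial point. The slope of $h$ forces $s$ up to $R$, where the Jacobian has norm of order $1/\epsilon$.

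### B. Complexity Analysis

The first two propositions show that the instance is admissible and locate its approximately stationary points.

**Proposition III.2.** In both cases, the instance (5)–(6) belongs to $\mathcal P$, even when $L_h=\varpi_1=\kappa_0=0$.

*Proof.* See Appendix B. ∎

**Proposition III.3.** In Case (I), suppose $(x,s)$ is $\epsilon$-stationary. In Case (II), suppose $\operatorname{dist}(0,\partial(F+\phi)(x,s))\le\epsilon$. Then $\langle u_{bn,0},x\rangle\ge\lambda n/2$ for every $b=1,\dots,B$.

*Proof.* See Appendix C. ∎

List the hidden vectors lexicographically as $u_1,\dots,u_N$, where $N:=T(k+1)$. For $m\ge1$, obtain $g^{[m]}$ from $g$ by deleting every term $\Lambda,\Upsilon,q$ and every row of $E$ that involves some $u_l$ with $l>m$. The radial term in (5) is kept unchanged. Since $\hat g(0)$ does not depend on the hidden vectors, $g^{[m]}$ depends only on $u_1,\dots,u_m$.

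Put $\tau:=\kappa\lambda(k+1)^{-3/2}/4$. Call $\zeta$ *$m$-blind* if either $\|\zeta\|>5R_1$, or $|\langle u_l,y\rangle|\le\tau$ for all $l\ge m$ and all $y\in\{z,z',z''\}$.

**Proposition III.4.** If $\zeta$ is $m$-blind, then $g=g^{[m]}$ near $\zeta$, and $\operatorname{prox}_{\mu g}(\zeta)=\operatorname{prox}_{\mu g^{[m]}}(\zeta)$ for every $\mu\in(0,\eta^{-1})$.

*Proof.* See Appendix D. ∎

These propositions yield the main results.

**Theorem III.5 (Optimality of the rate $\epsilon^{-3}$).** There are absolute constants $c_1,c_2>0$ with the following property. For every choice of the constants in Definition II.2 and all sufficiently small $\epsilon$,
$$c_1\frac{\varpi_2L_g\Delta}{\epsilon^3}\le\mathcal N_{\rm st}(\epsilon)\le c_2\frac{\varpi_2L_g\Delta}{\epsilon^3}.$$

**Theorem III.6 (Cost of near stationarity).** For every choice of the constants in Definition II.2, there are $c_3,c_4>0$ such that, for all sufficiently small $\epsilon$ and all $r\in[\epsilon,1]$,
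$$\frac{c_3}{\epsilon^{5}\ln(1/\epsilon)}\le\mathcal N_{\rm near}(\epsilon,r)\le\frac{c_4\ln(1/\epsilon)}{\epsilon^{5}}.$$

*Proof of both theorems.* See Appendix E for the lower bounds and Appendix F for the upper bounds. ∎

**Remark III.7.** The lower bounds count only evaluations of $g$ and $\operatorname{prox}_{\mu g}$. They remain valid if $h,\mathfrak S,\phi$ are given in full and each evaluation also returns $\partial g$. The dimension of the instances is polynomial in $1/\epsilon$. The order of the upper bound in Theorem III.5 is due to [1], and Appendix F only records its dependence on the constants.

## IV. Selected Variants of the Lower Bound

The upper bound in Theorem III.5 involves neither $\kappa_0$ nor $L_{\mathfrak S}$. If one of these may grow, that bound is already tight for simpler models.

**Proposition IV.1.** Fix $L_g,\eta,\varpi_2,\Delta>0$, and consider Problem I.1 under (1) with $\varpi_1=0$, $h=0$ and $\phi$ the indicator function of a ball. For small $\epsilon$, the lower bound of Theorem III.5 holds in each of the following settings.

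(a) $\mathfrak S$ is a known linear operator with $\|\mathfrak S\|\le\sqrt{\varpi_2L_g/(\eta\epsilon)}$.

(b) $g$ is the known convex polyhedral function $g(w,t)=\ell\max_j(w_j+\theta_jt)$. The mapping $\mathfrak S$ is accessed by oracle, with $\|\mathrm D\mathfrak S\|\le\sqrt{\varpi_2}$ on $\operatorname{dom}\phi$ and $L_{\mathfrak S}\le\varpi_2/\epsilon$.

*Proof.* See Appendix G. ∎

Each variant makes one term of (2) of order $1/\epsilon$. By Remark II.4, the orders $\epsilon^{-1/2}$ in (a) and $\epsilon^{-1}$ in (b) cannot be lowered.

## V. Conclusion

Under the surrogate smoothness condition (1), the dimension-free rate $\mathcal O(\epsilon^{-3})$ of proximal variable smoothing is optimal in the basic-operation model. Asking for near stationarity raises the exponent to $5$. Two questions remain open. One is the logarithmic gap in Theorem III.6. The other is the complexity when all constants are fixed and $g$ is also known in closed form, as with the minimax concave penalty.

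## Appendix A: Proof of Lemma III.1

The function $\Psi$ equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$. Also $0\le\Phi\le9$, and $\Phi'=1$ on $[-4,4]$. At most one of the two products in $\Lambda$ is nonzero. The following properties are then immediate.

- $|\Lambda|\le9$, $0\le\partial_1\Lambda\le9$ and $0\le\partial_2\Lambda\le1$. The gradient $\nabla\Lambda$ is $10$-Lipschitz.
- $\Lambda(t',t)=0$ if $|t'|\le1$. If $|t'|\ge3$ and $|t|\le4$, then $\partial_2\Lambda(t',t)=1$.
- $\partial_1\Lambda=0$ for $|t'|\ge3$, and $\partial_2\Lambda=0$ for $|t|\ge5$.
- $\Upsilon$ and $q$ are odd and nondecreasing. They vanish on $[-1,1]$ and $[-n,n]$, respectively.
- $|\Upsilon|\le2n$, and $\Upsilon'(t)+q'(t)\ge1$ for $|t|\ge2$.

We also have $1\le H\le B\le n$ and
$$q'(t)^2=\min\{n,\ 2H|q(t)|/n\}.\tag{A.1}$$

**(a)** The range of $\tilde a_b$ follows from $|\tilde a_b-12n|\le9n+2n$.

Distinct links use disjoint pairs of variables, $\Upsilon'$ is $1$-Lipschitz, and $q'$ is $(H/n)$-Lipschitz. This gives the Lipschitz constants. The bounds on the partial derivatives follow from the list above and $q'(t)\le|t|$.

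Distinct blocks also use disjoint variables, and
$$\|\nabla a_b\|^2+\|\nabla a_{-b}\|^2\le81n+(n-1)+(2+\sqrt n)^2+n\le100n.$$
Hence $\|\mathrm Da\|\le10\sqrt n$.

**(b)** Write $q_b:=q(\xi_{bn})$. No coarse index is nearly active, because $a_{-b}\le a_b-n$. Also $\nabla a_0=0$. It therefore suffices to bound $-\langle\nabla a_b,\Xi\rangle$ for a nearly active $b>0$. For such $b$, the inequality $a_b>a_0-n$ gives $q_b\le24nB$.

Each link contributes at most $3\cdot9+5=32$. With $t=\xi_{bn}$, we have $t\Upsilon'(t)\le3n$, and $tq'(t)\le0$ if $t\le n$.

If $t>n$, concavity of $q'$ on $[n,\infty)$ gives $(t-n)q'(t)\le2q_b$. Moreover, (A.1) gives $nq'(t)\le\sqrt{2Hnq_b}\le Hn+q_b/2$. The total is at most $35n+nB+60nB\le96nB$.

**(c)** Suppose $\xi_{b_0n}\le n$ for some $b_0$. We show that $\|G\|\ge1/2$.

Since $a_{b_0}\ge a_0+n$, the index $0$ is not nearly active. Thus the set $A$ of nearly active indices contains only fine indices. Put $v_b:=-\nabla_\xi a_b$. Clearly $\|v_b\|\ge q'(\xi_{bn})$. We claim that also $\|v_b\|\ge1$ for every $b\in A$.

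First suppose $|\xi'_{(b-1)n}|\ge3$. If block $b$ contains an index $i$ with $|\xi_i|\le4$, take the first one. Since $\|\xi-\xi'\|_\infty\le1$, we have $|\xi'_{i-1}|\ge3$, and so $[v_b]_i\ge1$. If there is no such index, then $|\xi_{bn}|>4$ and $[v_b]_{bn}\ge\Upsilon'(\xi_{bn})+q'(\xi_{bn})\ge1$.

Next suppose $|\xi'_{(b-1)n}|<3$. Then $b\ge2$ and $|\xi_{(b-1)n}|<4\le n$, so $a_{b-1}\ge-24n(b-1)+n$. From $a_b>a_{b-1}-n$ and $\tilde a_b\le23n$, we get $q_b<-n$. Now (A.1) gives $q'(\xi_{bn})\ge1$, which proves the claim.

For $b\in A$, we have $q_b+24nb+\max_la_l\in[n,24n)$. Hence the numbers $q_b$, $b\in A$, are more than $n$ apart. Order the nonnegative ones and the negative ones separately by absolute value, starting at position $0$. A number in position $l\ge1$ has $|q_b|\ge l\,n$, so $\|v_b\|^{-2}\le1/n+1/(2Hl)$ by (A.1). Therefore
$$\sum_{b\in A}\|v_b\|^{-2}\le2+\frac Bn+\frac1H\sum_{l=1}^B\frac1l\le4 .$$
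The vectors $v_b$ have disjoint supports. The Cauchy–Schwarz inequality now gives
$$1=\Big(\sum_{b\in A}p_b\Big)^2\le4\sum_{b\in A}p_b^2\|v_b\|^2=4\|G\|^2.\qquad∎$$

## Appendix B: Proof of Proposition III.2

**Step 1: Conditions of Problem I.1.** Since $\|W\|\le\sqrt2$, Lemma III.1(a) gives
$$\|\mathrm D\mathcal A\|\le500\sqrt{2n}\,\epsilon\le\kappa\ell/2.\tag{B.1}$$
It also shows that every $\nabla\mathcal A_j$ is $\beta$-Lipschitz. For $j\le0$, the constant improves to $\beta H/(12n)\le\eta\kappa^2$.

Each piece of $g_0$ has a $(\beta/K^2)$-Lipschitz gradient, while $\pi$ and the radial term are convex. By (4), $\hat g$ and $g$ are $\eta$-weakly convex. The same estimates apply after terms are deleted, so each $g^{[m]}$ is $\eta$-weakly convex as well.

The Lipschitz constant of $\hat g$ is at most $\ell\sqrt{1+10+2}\le L_g/2$. The three summands come from $z$, $(w,t)$ and $(z',z'')$. Hence $g$ is $L_g$-Lipschitz, and
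$$g=\hat g\ \text{ if }\|\zeta\|<4R_1/3,\qquad g=\hat g(0)+L_g(\|\zeta\|-2R_1)\ \text{ if }\|\zeta\|>4R_1.\tag{B.2}$$
In each of these regions, the other term of the maximum in (5) is strictly smaller. The second identity also holds for $g^{[m]}$, because the deletions preserve the value at $0$ and the Lipschitz bound.

We have $\|\mathcal L\|\le2K$, so $\mathfrak S(C)\subset\mathbb B(2KR)$. The proximity operators of $g$ and $\hat g$ move a point by at most $L_g/\eta$. Therefore ${}^\mu g={}^\mu\hat g$ on $\mathbb B(2KR+1)$.

The map $M(x,s):=sx/R$ satisfies $\|\mathrm DM\|\le\sqrt2$ on $C$ and $\mathrm DM(0)=0$, and $\mathrm DM$ is $(1/R)$-Lipschitz. Thus $\mathrm D\mathfrak S(0)=0$, and $\mathrm D\mathfrak S$ is Lipschitz with constant $2K/R=L_{\mathfrak S}$.

Finally, $F(0)\le0$. By (3), $F\ge-24nB\alpha-2\epsilon R\ge-\Delta$ on $C$.

**Step 2: The fine pieces switch off.** Let $\mu\le(2\eta)^{-1}$. By the minimax theorem,
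$$\Gamma_\mu(y):=\min_{w,t}\Big\{g_0(Ky,w,t)+\frac{\|w\|^2+t^2}{2\mu}\Big\}=\max_p\Big\{\langle p,\mathcal A(y)\rangle-\frac{\mu\ell^2}2\big(\|p\|^2+\langle\theta,p\rangle^2\big)\Big\},$$
where $p$ ranges over the probability vectors on $\mathcal J$.

The objective is $\mu\ell^2$-strongly concave in $p$. Its maximizer $p(y)$ is therefore unique, and by (B.1) it is $\kappa/(2\mu\ell)$-Lipschitz in $y$. Moreover, $\nabla\Gamma_\mu(y)=\mathrm D\mathcal A(y)^*p(y)$.

Suppose $p_b>0$ for a fine index $b$. Moving mass from $b$ to $-b$ changes the objective at the rate
$$-\alpha\tilde a_b+\mu\ell^2\big(p_b-p_{-b}+2\langle\theta,p\rangle\big)\ge-69\ell\delta+\mu\ell^2,$$
because $p_{-b}\le1\le\langle\theta,p\rangle$. At the maximizer, this rate cannot be positive. Consequently, **if $\mu>69\delta/\ell$, then $p(y)$ vanishes on all fine indices, for every $y$.**

In that range of $\mu$, every piece with positive weight has a gradient with Lipschitz constant at most $\eta\kappa^2\le\kappa^2/(2\mu)$. If instead $\mu\le69\delta/\ell$, then (3) gives $\beta\le\kappa^2/(2\mu)$, so the same bound holds for all pieces. In both ranges,
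$$\begin{aligned}\|\nabla\Gamma_\mu(y)-\nabla\Gamma_\mu(y')\|&\le\sum_jp_j(y)\|\nabla\mathcal A_j(y)-\nabla\mathcal A_j(y')\|+\frac{\kappa\ell}2\|p(y)-p(y')\|\\&\le\frac{\kappa^2}\mu\|y-y'\|.\end{aligned}\tag{B.3}$$

**Step 3: Condition (1).** We have
$${}^\mu g_0(Ky,0,0)=\min_{\bar y}\Big\{\Gamma_\mu(\bar y)+\frac{K^2}{2\mu}\|\bar y-y\|^2\Big\}.$$
The gradient of this function in $y$ is $\nabla\Gamma_\mu(\bar y)$, where the minimizer satisfies $y=\bar y+\mu K^{-2}\nabla\Gamma_\mu(\bar y)$. By (B.3) and $K\ge2\kappa$, the map $y\mapsto\bar y$ is $2$-Lipschitz. So this gradient is $(2\kappa^2/\mu)$-Lipschitz and has norm at most $\kappa\ell/2$.

Since $\pi$ is convex and $\sqrt2\ell$-Lipschitz, the gradient of $y\mapsto{}^\mu\pi(\kappa y,\kappa y)$ is $(2\kappa^2/\mu)$-Lipschitz and has norm at most $2\kappa\ell$.

The functions $g_0$ and $\pi$ use separate variables, so their envelopes add. On $\mathbb B(R)$, the gradient of ${}^\mu g\circ\mathcal L$ is therefore $(4\kappa^2/\mu)$-Lipschitz and bounded by $3\kappa\ell$. Composing with $M$ shows that $\nabla F^{\langle\mu\rangle}$ is Lipschitz on $C$ with constant
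$$\frac{8\kappa^2}\mu+\frac{3\kappa\ell}R\le\frac{\varpi_2}{2\mu}+\eta\varpi_2\le\frac{\varpi_2}\mu.\qquad∎$$

## Appendix C: Proof of Proposition III.3

By hypothesis, there are a point $\bar\zeta=(\bar z,\bar z',\bar z'',\bar w,\bar t)$, a subgradient $\omega\in\partial g(\bar\zeta)$ and a normal vector $\nu$ to $C$ at $(x,s)$ such that
$$e:=\nabla h+\mathrm D\mathfrak S(x,s)^*\omega+\nu\quad\text{satisfies}\quad\|e\|\le\epsilon.$$
Here $\|\bar\zeta-\mathfrak S(x,s)\|\le\delta$ in Case (I), and $\bar\zeta=\mathfrak S(x,s)$ in Case (II). By (B.2), $\omega\in\partial\hat g(\bar\zeta)$.

**Step 1: $s=R$.** Suppose $s<R$. Let $\chi:=(-x/s,1)$ if $s>0$, and $\chi:=(0,1)$ if $s=0$. This is a feasible direction with $\mathrm D\mathfrak S(x,s)[\chi]=0$ and $\|\chi\|\le\sqrt2$. Thus $\langle e,\chi\rangle\le-2\epsilon$, which contradicts $\|e\|\le\epsilon$.

**Step 2: The normal vector is small.** At $s=R$, the derivative of $\mathfrak S$ in $x$ is $\mathcal L$. The $x$-part of $\nu$ is normal to $\mathbb B(R)$. It therefore equals $cx$, where $c\ge0$ and $c=0$ unless $\|x\|=R$.

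Let $\Xi=(\xi,\xi'):=W\bar z/(K\lambda)$. Any two of the linear terms $\ell(\bar w_j+\theta_j\bar t)$ differ by at most $\sqrt6\,\ell\delta<n\alpha$. So every index active in $g_0$ at $(\bar z,\bar w,\bar t)$ is nearly active at $\Xi$. The $x$-part of $e$ is thus
$$e_x=-50\epsilon\,W^*(G,G')+\kappa\ell E^*v+cx,$$
with $(G,G')$ as in Lemma III.1. In Case (II), $v$ is a subgradient at $\kappa Ex$ of the distance to the box. In particular $\langle v,Ex\rangle\ge0$, and $\|v\|=1$ if $\kappa Ex$ lies outside the box.

By the choice of parameters,
$$\|\Xi-Wx/\lambda\|\le\frac{\sqrt2\,\delta}{K\lambda}=\frac{50\sqrt2\,\epsilon n}{3\ell K}\le\frac{\sqrt n}{10}.\tag{C.1}$$
Lemma III.1(a) and (b) then give $\langle(G,G'),Wx/\lambda\rangle\le97nB$.

If $c>0$, taking the inner product of $e_x$ with $x$ yields $cR^2\le\epsilon R+97nB\alpha$. By (3) and $R=\Delta/(4\epsilon)$, we obtain $c\|x\|\le10\epsilon$. Hence, whether or not $c=0$,
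$$\|-50\epsilon\,W^*(G,G')+\kappa\ell E^*v\|\le11\epsilon.\tag{C.2}$$

**Step 3: Lemma III.1(c) applies.** In Case (I), $\xi=\xi'$ and $W^*(G,G')=\sum_i(G_i+G'_i)u_{i,0}$. Thus $\|G+G'\|\le11/50$.

In Case (II), consider the vectors
$$\psi_i:=u_{i,0}+u_{i,k}+k^{-1/2}\sum_{0<j<k}u_{i,j}.$$
They are orthogonal, lie in $\ker E$, and satisfy $\|\psi_i\|^2\le3$. Testing (C.2) against them gives $50\|G+G'\|\le11\sqrt3<20$.

Since $G,G'\ge0$, we have $\|W^*(G,G')\|=\|(G,G')\|\le\|G+G'\|$. So (C.2) also gives $\kappa\ell\|E^*v\|\le31\epsilon$.

The chain with index $i$ contributes to $\|E^*v\|^2$ the amount
$$\frac{v_{i,1}^2}k+\sum_{j=1}^{k-1}(v_{i,j}-v_{i,j+1})^2+\frac{v_{i,k}^2}k .$$
By telescoping and the Cauchy–Schwarz inequality, each $v_{i,j}^2$ is at most $2k$ times this amount. Therefore
$$\|v\|\le\sqrt2\,k\|E^*v\|\le31\sqrt2/50<1.$$
It follows that $|\langle E_{i,j},x\rangle|\le\lambda k^{-3/2}$ for all $i,j$. Summing over $j$ gives $|\xi'_i-\xi_i|\le1$.

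In both cases, $\|\xi-\xi'\|_\infty\le1$ and $\|G\|\le\|G+G'\|<1/2$. Lemma III.1(c) gives $\xi_{bn}>n$ for every $b$, and (C.1) completes the proof. ∎

## Appendix D: Proof of Proposition III.4

Let $\bar\zeta:=\operatorname{prox}_{\mu g}(\zeta)$. It suffices to show that $g=g^{[m]}$ near $\zeta$ and near $\bar\zeta$. Indeed, $\bar\zeta$ is then a local minimizer of the strongly convex function $g^{[m]}+\|\cdot-\zeta\|^2/(2\mu)$, hence its global minimizer.

If $\|\zeta\|>5R_1$, then $\|\bar\zeta\|>4R_1$, and the claim follows from (B.2). Assume now that the other alternative of blindness holds.

Each link and each row of $E$ involves at most two hidden vectors, and these are consecutive in the list. Every deleted term or row thus involves only vectors $u_l$ with $l\ge m$. Consequently, $g=g^{[m]}$ near any point satisfying both of the following conditions:

1. $|\langle u_l,z\rangle|<K\lambda$ for all $l\ge m$;
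2. every deleted row of $E_{\rm o}$ (respectively $E_{\rm e}$) has inner product at most $2\tau$ in absolute value with $z'$ (respectively $z''$).

The first condition makes the deleted terms $\Lambda,\Upsilon,q$ vanish locally. The second keeps the deleted coordinates strictly inside the intervals defining the box. Both hold at $\zeta$, and we check them at $\bar\zeta$.

By the subdifferential rule for a maximum, the optimality condition for $\bar\zeta$ reads
$$(1+c)\bar\zeta=\zeta-\mu'\omega,\qquad c\ge0,\quad0\le\mu'\le\mu,\quad\omega\in\partial\hat g(\bar\zeta).\tag{D.1}$$

For $l\ge m$, let $\varsigma:=\langle u_l,z\rangle/(K\lambda)$ and $\bar\varsigma:=\langle u_l,\bar z\rangle/(K\lambda)$, so that $|\varsigma|\le1/2$. The vector $u_l$ enters at most two coordinates of $W$. By Lemma III.1(a), (D.1) and (4),
$$|\bar\varsigma|\le\frac12+\frac{2\mu\alpha}{K^2\lambda^2}(9+|\bar\varsigma|)\le\frac12+\frac{9+|\bar\varsigma|}{24}.$$
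Hence $|\bar\varsigma|\le21/23$, which gives the first condition.

The $z'$-part of $\omega$ is $\ell E_{\rm o}^*v$, where $v_{i,j}\langle E_{i,j},\bar z'\rangle\ge0$ because the box is symmetric in each coordinate. The rows of $E_{\rm o}$ are orthogonal, so (D.1) gives
$$(1+c)\langle E_{i,j},\bar z'\rangle+\mu'\ell\|E_{i,j}\|^2v_{i,j}=\langle E_{i,j},z'\rangle .$$
Thus $|\langle E_{i,j},\bar z'\rangle|\le|\langle E_{i,j},z'\rangle|$. The same argument applies to $E_{\rm e}$ and $z''$, and the second condition follows. ∎

## Appendix E: Proof of the Lower Bounds in Theorems III.5 and III.6

Draw $(u_1,\dots,u_N)$ uniformly among the orthonormal $N$-tuples in $\mathbb R^d$. Consider an algorithm that makes $Q\le N/2$ evaluations of $g$ or $\operatorname{prox}_{\mu g}$, and condition on its seed. Run a simulation in which the $m$th such evaluation is answered using $g^{[m]}$.

In the simulation, the $m$th query depends only on $u_1,\dots,u_{m-1}$. Conditionally on these vectors, each $u_l$ with $l\ge m$ is uniform on the unit sphere of their orthogonal complement. For any vector $y$ determined by them, Markov's inequality gives
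$$\Pr(|\langle u_l,y\rangle|>t)\le\frac{\|y\|^2}{t^2(d-N)}\qquad(t>0).$$
The same holds for the output $(x,s)$ and all $l>Q$. By a union bound, the following two statements hold except with probability at most
$$\frac1{d-N}\Big(\frac{75N^2R_1^2}{\tau^2}+\frac{N(R+1)^2}{\lambda^2}\Big).$$

- For every $m\le Q$, the $m$th query is $m$-blind.
- Either $\|x\|>R+1$, or $|\langle u_l,x\rangle|\le\lambda$ for all $l>N/2$.

Choose $d$, polynomial in $1/\epsilon$, so that this probability is at most $1/10$. When both statements hold, Proposition III.4 and induction on $m$ show that the simulation coincides with the true run.

At least $B/2$ of the vectors $u_{bn,0}$ have position greater than $N/2$ in the list, namely those with $b\ge(B+1)/2$. Every point covered by Proposition III.3 lies in $C$. The distance from the output to each such point is therefore either greater than $1$ or at least
$$\sqrt{B/2}\;\lambda(n/2-1)\ge\lambda n\sqrt{B/32}=\frac{3\ell\delta}{50\epsilon}\sqrt{B/32}.\tag{E.1}$$

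In Case (I), this distance is positive, so the output is not $\epsilon$-stationary. In Case (II), the right side of (E.1) has order $\sqrt\delta/\epsilon\asymp\sqrt{\ln(1/\epsilon)}$. It exceeds $1$ for small $\epsilon$, so the output is not $(\epsilon,1)$-nearly stationary.

Averaging over the seed, some choice of the hidden vectors makes the success probability at most $1/10$. That instance lies in $\mathcal P$ by Proposition III.2. Hence more than $N/2$ operations are necessary.

In Case (I),
$$N=nB\ge\frac14\Big(\frac{\kappa\ell}{2000\epsilon}\Big)^2\frac{\Delta}{144\ell\epsilon},$$
which is an absolute constant times $\varpi_2L_g\Delta\epsilon^{-3}$. In Case (II), $N\ge nBk\asymp\epsilon^{-5}/\ln(1/\epsilon)$. ∎

## Appendix F: Proof of the Upper Bounds in Theorems III.5 and III.6

**Theorem III.5.** This is the argument of [1] with a constant smoothing parameter. Take $\mu:=\epsilon/L_g$ and $L:=\varpi_1+\varpi_2/\mu$, and iterate
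$$x^+=\operatorname{prox}_{\phi/L}\big(x-\nabla F^{\langle\mu\rangle}(x)/L\big).$$
Each step costs five operations and decreases $F^{\langle\mu\rangle}+\phi$ by at least $\frac L2\|x^+-x\|^2$. The initial gap is at most $\Delta+L_g\epsilon$.

Within $8L(\Delta+L_g\epsilon)\epsilon^{-2}+1$ steps, we therefore have $L\|x^+-x\|\le\epsilon/2$. At that step,
$$\operatorname{dist}\big(0,\nabla F^{\langle\mu\rangle}(x^+)+\partial\phi(x^+)\big)\le2L\|x^+-x\|\le\epsilon.$$
By Fact II.3, $x^+$ is $\epsilon$-stationary with $\bar\zeta=\operatorname{prox}_{\mu g}(\mathfrak S(x^+))$. For small $\epsilon$, we have $L\le2\varpi_2L_g/\epsilon$ and $L_g\epsilon\le\Delta$, which gives the bound.

**Theorem III.6.** We use an inexact proximal point method with an accelerated inner solver, as in [5], [6], [20]. The additional task is to keep all iterates in a ball on which (2) applies. Put
$$\bar R:=10\Delta/\epsilon,\qquad\mathcal D:=\operatorname{dom}\phi\cap\mathbb B(\bar R),\qquad\rho:=1+L_h+L_gL_{\mathfrak S}+2\eta(\kappa_0+L_{\mathfrak S}\bar R)^2,$$
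$$\gamma:=\epsilon^2/(24\rho),\qquad\mu:=\gamma/L_g^2,\qquad L:=\varpi_1+\varpi_2/\mu+2\rho,\qquad\vartheta:=\sqrt{\rho/L}.$$
For small $\epsilon$, we have $\mu\le(2\eta)^{-1}$, $\gamma\le\Delta$ and $5\sqrt{\Delta/\rho}<\bar R/2$. The function $J:=F^{\langle\mu\rangle}+\phi$ satisfies $J\le F+\phi\le J+\gamma$ and $J(0)-\inf J\le2\Delta$.

*Inner loop.* Let $v$ satisfy $J(v)\le J(0)$ and $\|v\|\le\bar R/2$. Set $f:=F^{\langle\mu\rangle}+\rho\|\cdot-v\|^2$ and $P:=f+\phi$. The gradient of $f$ is $L$-Lipschitz on $\operatorname{dom}\phi$. By Remark II.4, $f$ is $\rho$-strongly convex on $\mathcal D$. Let $v^*$ minimize $P$ over $\mathcal D$. Then $\rho\|v^*-v\|^2\le2\Delta$.

Starting from $x=z=v$, iterate
$$y=\frac{x+\vartheta z}{1+\vartheta},\qquad\bar z=(1-\vartheta)z+\vartheta y,$$
$$z^+=\operatorname{prox}_{(\vartheta/\rho)\phi}\Big(\bar z-\frac\vartheta\rho\nabla f(y)\Big),\qquad x^+=(1-\vartheta)x+\vartheta z^+ .$$
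All these points lie in $\operatorname{dom}\phi$, and $x^+-y=\vartheta(z^+-\bar z)$. Define
$$V:=P(x)-P(v^*)+\tfrac\rho2\|z-v^*\|^2,\qquad l(u):=f(y)+\langle\nabla f(y),u-y\rangle+\phi(u).$$
Initially $V\le3\Delta$.

The point $z^+$ minimizes $\vartheta l+\frac\rho2\|\cdot-\bar z\|^2$. Combining this with the descent lemma and $L\vartheta^2=\rho$ gives
$$\begin{aligned}P(x^+)&\le(1-\vartheta)l(x)+\vartheta l(z^+)+\tfrac\rho2\|z^+-\bar z\|^2\\&\le(1-\vartheta)l(x)+\vartheta l(v^*)+\tfrac\rho2\|v^*-\bar z\|^2-\tfrac\rho2\|v^*-z^+\|^2.\end{aligned}$$

Suppose $x,z\in\mathcal D$. Then $y\in\mathcal D$, so $l(x)\le P(x)$ and $l(v^*)+\frac\rho2\|v^*-y\|^2\le P(v^*)$. Also
$$\|v^*-\bar z\|^2\le(1-\vartheta)\|v^*-z\|^2+\vartheta\|v^*-y\|^2.$$
Together these inequalities give $V^+\le(1-\vartheta)V\le3\Delta$.

Since $P(x^+)-P(v^*)\ge\inf J-J(v)\ge-2\Delta$, it follows that $\rho\|z^+-v^*\|^2\le10\Delta$. Hence $\|z^+-v\|\le5\sqrt{\Delta/\rho}$, so $z^+$ and $x^+$ lie in $\mathcal D$ and the induction continues. After $\lceil\vartheta^{-1}\ln(3\Delta/\gamma)\rceil$ steps, the point $v^+:=x$ satisfies $P(v^+)\le P(v^*)+\gamma$.

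*Outer loop.* Start from $v=0$. If $P(v^+)<J(v)-\gamma$, replace $v$ by $v^+$ and repeat. Otherwise output $v$. Each replacement satisfies
$$J(v)-J(v^+)>\gamma+\rho\|v^+-v\|^2\ge2\sqrt{\gamma\rho}\,\|v^+-v\|.$$
There are thus at most $2\Delta/\gamma$ replacements, of total length at most $\sqrt{24}\,\Delta/\epsilon<\bar R/2$. In particular, the hypotheses of the inner loop persist.

*The output.* At termination, $J(v)\le P(v^*)+2\gamma$. Let $\hat v$ minimize over $\mathcal D$ the function $F+\phi+\rho\|\cdot-v\|^2$. This function lies between $P$ and $P+\gamma$ and is $\rho$-strongly convex on $\mathcal D$. Therefore $\frac\rho2\|\hat v-v\|^2\le3\gamma$, that is, $\|\hat v-v\|\le\epsilon/(2\rho)$.

The point $\hat v$ is thus interior to $\mathbb B(\bar R)$. Fermat's rule gives $2\rho(v-\hat v)\in\partial(F+\phi)(\hat v)$, and this vector has norm at most $\epsilon$. So $v$ is $(\epsilon,\epsilon)$-nearly stationary.

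Since $\rho=\mathcal O(\epsilon^{-2})$, there are $\mathcal O(\epsilon^{-4})$ outer steps. Since $\vartheta^{-1}=\mathcal O(\epsilon^{-1})$, each costs $\mathcal O(\epsilon^{-1}\ln(1/\epsilon))$ basic operations. ∎

## Appendix G: Proof of Proposition IV.1

Use Case (I) with $\mathcal X:=\mathbb R^d$, $h:=0$ and $\phi:=\iota_{\mathbb B(R)}$.

**(a)** Take $K:=\kappa\sqrt{\ell/(\eta\epsilon)}$, $\mathfrak S:=\mathcal L$, and $g$ as in (5). By (3), the conditions (4) still hold for small $\epsilon$. Also $\|\mathcal L\|\le2K\le\sqrt{\varpi_2L_g/(\eta\epsilon)}$.

Apart from (4), the value of $K$ was used only to bound $L_{\mathfrak S}$. Appendix B therefore gives the gap bound and (1), without the final composition with $M$. Steps 2 and 3 of Appendix C, and Appendices D and E, apply unchanged.

**(b)** Let $\varphi$ be a smooth function equal to $1$ on $\mathbb B(2R)$ and to $0$ outside $\mathbb B(3R)$. Put $\mathfrak S(x):=(\varphi(x)\mathcal A(x)/\ell,\,0)$.

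The function $g$ is Lipschitz with constant $\sqrt{10}\,\ell\le L_g$. On $\mathbb B(2R)$, we have $F=\max_j\mathcal A_j$ and $F^{\langle\mu\rangle}=\Gamma_\mu$. So the gap is at most $\Delta$, and (B.3) gives (1).

By (B.1), $\|\mathrm D\mathfrak S\|\le\kappa/2$ on $\mathbb B(R)$. The blocks of $a$ use disjoint variables and contain two pieces each, so $\mathrm D\mathcal A$ is $2\beta$-Lipschitz. Thus $L_{\mathfrak S}\le2\beta/\ell\le\varpi_2/\epsilon$.

If $\|\bar\zeta-\mathfrak S(x)\|\le\epsilon$, then every index active in $g$ at $\bar\zeta$ is nearly active at $\Xi=Wx/\lambda$, again because $\sqrt6\,\ell\epsilon<n\alpha$. Steps 2 and 3 of Appendix C then give the conclusion of Proposition III.3.

Finally, suppose that $\|x\|>3R$, or that $|\langle u_l,x\rangle|\le\lambda/2$ for all $l\ge m$. Near such a point, deleting the terms that involve $u_{m+1},\dots,u_N$ does not change $\mathfrak S$. Appendix E applies with this notion of blindness, counting evaluations of $\mathfrak S$ and of its derivative. ∎
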